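# The Price of Order-Invariance in Derivative-Free Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An order-robust optimiser evaluates each of $n$ streamed tasks once and recommends a point that is good on average. We ask what it costs to make the recommendation itself independent of the order, so that no reordering moves its law by more than $\gamma$ in total variation. Under noise, no $\gamma<1$ allows a learner to improve on uniform exploration by more than logarithmic factors. Without noise, we determine the whole trade-off between $\gamma$ and simple regret. It is attained by AUDIT, a reduction that makes any batched method nearly order-invariant. In near-optimality dimension zero, the optimal regret passes from polynomial to quasi-polynomial to stretched exponential as $\gamma$ grows.

## 1 Introduction

Derivative-free optimisers owe their speed to adaptivity: early function values decide where later evaluations go. Under weak local smoothness, tree-based methods thereby replace the dimension $D$ of the search space by the smaller near-optimality dimension $d$ (Munos, 2011; Grill et al., 2015; Bartlett et al., 2019).

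Adaptivity also gives early and late data different roles. In lifelong learning, the same tasks streamed in two orders can produce very different models, which is a concern when tasks should be treated fairly (Yoon et al., 2020). Motivated by this, Gabillon et al. (2020) introduced order-robust optimisation. A learner evaluates each of the tasks $f_1,\dots,f_n$ at one point and must nearly maximise their average, whatever the sequence. They proposed a uniform strategy, ROBUNI, and an adaptive one, VROOM.

Small regret in every order does not mean the same answer in every order. The recommendation of ROBUNI has the same law under all permutations of the tasks, whereas VROOM has no such guarantee. This suggests a question that, to our knowledge, has not been studied: **how adaptive can an optimiser be if its answer must not depend on the order?**

The constraint concerns only the output, and the queries may be as adaptive as the learner likes. On identical tasks it even looks vacuous, since there is nothing to reorder. However, a learner that sees one value per task cannot know that the tasks are identical.

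Our contributions are: 1) proving that, under noise, a learner that beats uniform exploration by a polynomial factor has order-sensitivity tending to one, 2) determining the optimal noiseless regret for every tolerance $\gamma$ and every $d>0$, up to logarithmic factors, 3) identifying a transition at $\gamma\asymp1/\log n$ when $d=0$, and 4) introducing AUDIT, which attains these rates and has vanishing regret on non-stochastic sequences.

## 2 Problem Formulation and Analysis Tools

Tasks are measurable functions $f_t:\mathcal X\to[0,1]$, chosen independently of the learner's internal randomness. At round $t$ the learner picks $x_t$ and observes $f_t(x_t)$. After $n$ rounds it recommends $x(n)$. With $f=\frac1n\sum_tf_t$, its expected simple regret is
$$r_n=\mathbb E\big[\sup f-f(x(n))\big].$$
We use the three feedback laws discussed by Gabillon et al. (2020).

- **Deterministic feedback:** $f_t=f$ for all $t$.
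- **Stochastic feedback:** $f_t=\bar f+\varepsilon_t$, where the $\varepsilon_t$ are i.i.d., centred and bounded by $b$ in absolute value.
- **Non-stochastic feedback:** the sequence is arbitrary.

**Definition 1.** A learner is *$\gamma$-order-invariant* if, for every sequence of tasks and every permutation $\pi$, the laws of $x(n)$ on $(f_1,\dots,f_n)$ and on $(f_{\pi(1)},\dots,f_{\pi(n)})$ are within total variation distance $\gamma$. The least such $\gamma$ is its *order-sensitivity*.

In particular, reordering changes the expected performance of $x(n)$ on each individual task by at most $\gamma$.

### 2.1 Mathematical Tools

#### 2.1.1 Partitioning & Near-Optimality Dimension

We are given a hierarchical partition of $\mathcal X$ in which every cell has $K\ge2$ non-empty measurable children. Each cell $c$ has a fixed representative $x_c\in c$. To evaluate a cell is to evaluate its representative.

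**Assumption 1** (Grill et al., 2015). The function $f$ has a maximiser $x^\star$ such that, for every $h\ge0$, $f\ge f(x^\star)-\nu\rho^h$ on the depth-$h$ cell containing $x^\star$.

Let $\mathcal N_h(\epsilon)$ count the depth-$h$ cells on which the supremum of $f$ is at least $f(x^\star)-\epsilon$. Let $\mathcal F_d$ be the class of $[0,1]$-valued functions that satisfy Assumption 1 and $\mathcal N_h(3\nu\rho^h)\le C\rho^{-dh}$ for all $h$. Put
$$D=\frac{\log K}{\log(1/\rho)},\qquad\theta=\frac dD\in[0,1],$$
so that $\rho^{-dh}=K^{\theta h}$.

We fix $\rho\in(0,1)$, $\nu,b\in(0,1/4]$ and $C\ge3^D$. Define $\mathcal R^{\rm det}_d(n,\gamma)$ as the infimum, over $\gamma$-order-invariant learners, of the worst deterministic regret over $f\in\mathcal F_d$. Define $\mathcal R^{\rm sto}_d(n,\gamma)$ likewise, with the worst case taken over $\bar f\in\mathcal F_d$ and the noise law.

All asymptotic statements are for large $n$. A tilde hides powers of $\log n$. Hidden constants and powers may depend on the fixed parameters and on $d$, but not on $\gamma$ unless we say so. We write $\log_+x=\log\max(1,x)$ and $0^0=1$. Ties are broken by a fixed rule.

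#### 2.1.2 Batched Tree-Based Methods

An *$L$-batch method* $\mathcal B$ is a deterministic procedure that asks for function values in batches of sizes $k_1,\dots,k_L\ge1$. Each batch may depend on the answers to earlier batches. The method returns one of its queries $x^{\mathcal B}$, together with the answer $v^{\mathcal B}$ received for it.

We use a batched form of the Zipf exploration of SequOOL (Bartlett et al., 2019), which we call BATCHOOL. It has widths $w_1,\dots,w_L\in[1,n]$, and the root counts as evaluated from the start.

In batch $j$, consider every depth $h$ that contains evaluated cells and every integer $\Delta\ge1$ with $K^\Delta\le w_j$. Take the $\lfloor w_j/K^\Delta\rfloor$ best evaluated cells of depth $h$, ranked by their first answer, or all of them if there are fewer. Evaluate all their descendants at depth $h+\Delta$. At the end, return the query with the largest answer.

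There are at most $L\log_2n$ depths and $\log_2n$ values of $\Delta$, so batch $j$ has at most $w_jL\log_2^2n$ queries. Batches can be padded with the representative of the root.

## 3 AUDIT: Optimal Order-Invariant Optimisation

We first record what uniform exploration achieves, then state the optimal rates, and finally present AUDIT. There are two difficulties.

**Challenge I.** A point discovered at round $t$ can never be evaluated on the earlier tasks. How can its treatment be nearly the same when those tasks come last?

**Challenge II.** Definition 1 places no restriction on the queries. How can it imply a limit on adaptivity?

### 3.1 Uniform Allocation Baselines

A learner is $0$-order-invariant if its queries are i.i.d. and its output is a symmetric function of the observations. We use two such learners.

*Random search* evaluates independent uniform cells of depth $\lfloor\log_K(n/\log^2n)\rfloor$ and returns the best one seen.

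*Uniform LCB* is a variant of ROBUNI. Let $\bar h=\lfloor\log_Kn\rfloor$. Each round is used with probability $1/2$. A used round draws a uniform depth in $\{0,\dots,\bar h\}$ and evaluates a uniform cell of that depth. A cell $c$ of depth $h$ is thus drawn with probability $q_c=1/(2(\bar h+1)K^h)$.

Let $\hat f_c$ be the mean observed reward of $c$, or $0$ if it was never drawn, and let $B_c=4\sqrt{3\log n/(nq_c)}$. Let $v^U=\max_c(\hat f_c-B_c)$. The learner returns the representative $x^U$ of a maximising cell.

**Proposition 1** (Baselines). *Under Assumption 1, random search has deterministic regret $\tilde O(n^{-1/D})$. On any sequence whose average $f$ satisfies Assumption 1, with probability at least $1-6/n^2$,*
$$f(x^U)\ge v^U\ge\sup f-\tilde O(n^{-1/(D+2)}).$$
*Under deterministic feedback, $f(x^U)\ge v^U$ always.*

These are the uniform rates of Gabillon et al. (2020). Appendix A gives a short proof for our variants.

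### 3.2 Achievable Rates under Order-Invariance

| Tolerance $\gamma$ | Deterministic, $d>0$ | Deterministic, $d=0$ | Stochastic |
|---|---|---|---|
| at most $1/n$ | $n^{-1/D}$ | $n^{-1/D}$ | $n^{-1/(D+2)}$ |
| $n^{-1/k}$, $k\in\mathbb N$ | $n^{-\frac1D\sum_{i=0}^{k-1}(1-\theta)^i(1-i/k)}$ | $n^{-(k+1)/(2D)}$ | $n^{-1/(D+2)}$ |
| $1/\log n$ | $n^{-1/d}$ | $e^{-\Theta(\log^2n)}$ | $n^{-1/(D+2)}$ |
| small constant | $n^{-1/d}$ | $\exp(-n^{\Theta(\gamma)})$ | $n^{-1/(D+2)}$ |
| no constraint | $n^{-1/d}$ | $e^{-\tilde\Omega(n)}$ | $n^{-1/(d+2)}$ |

*Table 1: Simple regret, up to logarithmic factors. The first four rows are minimax rates proved here. The last row lists the upper bounds of Bartlett et al. (2019).*

**Theorem 2** (Stochastic feedback). *Fix $\gamma<1$. There is a constant $c_\gamma>0$ such that, for every $d\in[0,D]$,*
$$\frac{c_\gamma}{\log n}\,n^{-1/(D+2)}\le\mathcal R^{\rm sto}_d(n,\gamma)\le\tilde O\big(n^{-1/(D+2)}\big).$$

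Hence a learner with stochastic regret $o(n^{-1/(D+2)}/\log n)$ on $\mathcal F_0$ has order-sensitivity tending to $1$. For some set of tasks, two orders give it almost mutually singular recommendations. This applies to StroquOOL (Bartlett et al., 2019). When $D>1$, it also applies to any learner with the rate $\tilde O(n^{-1/(d+3)})$ of VROOM.

Without noise, a small tolerance does help. Define
$$\Psi(n,\gamma)=\exp\Big(-\frac1D\sum_{i\ge0}(1-\theta)^i\log_+(n\gamma^i)\Big).$$

**Theorem 3** (Deterministic feedback). *For $0<d\le D$, uniformly over $\gamma\in[0,1]$,*
$$\mathcal R^{\rm det}_d(n,\gamma)=\tilde\Theta\big(\Psi(n,\gamma)\big).$$
*For $d=0$ and any fixed $a>0$, the same holds uniformly over $\gamma\le n^{-a}$.*

The rate $\Psi$ is that of a batched search with batch sizes $\dots,\gamma^2n,\gamma n,n$. For this problem, exact invariance is therefore worth one batch, and tolerance $n^{-1/k}$ is worth $k$ batches.

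**Theorem 4** (Deterministic feedback, $d=0$). *If $1/n\le\gamma\le1/\log n$, then*
$$\log\frac1{\mathcal R^{\rm det}_0(n,\gamma)}=\Theta\left(\frac{\log^2n}{\log\big(e/(\gamma\log n)\big)}\right).$$
*If $1/\log n\le\gamma\le1/16$, then*
$$\Omega\big(n^{\gamma/100}\log^2n\big)\le\log\frac1{\mathcal R^{\rm det}_0(n,\gamma)}\le O\big(n^{32\gamma}\log^2n\big).$$

**Sketch of the lower bounds.** The learner sees one value per task. With independent random tasks, it therefore cannot tell how the values at different points are coupled. We choose the coupling so that the tasks carrying fine information about $x^\star$ carry no coarse information, and we move those tasks to the front. The learner must then search them blindly, and the move costs only $\gamma$. This answers Challenge II, and one such move proves Theorem 2.

Without noise we iterate. Suppose that a fraction $p$ of the tasks hides one level of the tree. These tasks let us hide the next level in a further fraction $p$, at a cost of about $2\gamma$. After re-coupling we can use them again. Each level thus multiplies the hidden fraction by roughly $1/\gamma$, until every task hides the optimum. For $d=0$ all levels can be updated at once, and the hidden fractions follow Pascal's triangle. Appendix B gives the proofs.

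### 3.3 Invariant optimisation

AUDIT answers the queries of a batch method by majority votes over blocks of growing length. It keeps re-evaluating every query until round $n$, and abandons the method if some answer is contradicted too often.

Its parameters are an $L$-batch method $\mathcal B$, positive integers $m\le n/4$, $s$ and $\lambda$, and a ratio $R>1$. For $1\le j\le L$ and $0\le i\le s$, put
$$\Lambda=1+\frac{64}{R-1},\qquad\ell_{j,i}=\frac m{2L}R^{j-L}\Lambda^{i-s},\qquad p_{j,i}=\frac{4\lambda}{\ell_{j,i}}.$$
We require
$$32\lambda Lk_j\le\ell_{j,0}\quad\text{for all }j.\tag{1}$$
Then $\sum_jk_jp_{j,i}\le1/8$ and $\sum_j\lceil\ell_{j,i}\rceil\le m$ for every $i$. A *slot* is a position in one of the batches. There are at most $n$ slots.

> **The AUDIT algorithm**
>
> Draw $I$ uniformly from $\{0,\dots,s-1\}$. Starting at round $1$, form consecutive blocks of lengths $\lceil\ell_{1,I}\rceil,\dots,\lceil\ell_{L,I}\rceil$.
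>
> **For** $t=1,\dots,n$:
>
> 1. Draw an independent *mark*. It is a cell $c$ of Uniform LCB with probability $q_c$, each given slot of batch $j$ with probability $p_{j,I}$, and empty otherwise.
> 2. If the mark is a cell, evaluate it for Uniform LCB. If it is a slot whose block has already begun, evaluate that slot's query. Otherwise evaluate a fixed point and discard the reward.
> 3. If block $j$ ends, answer each slot of batch $j$ with its most frequent reward ($0$ if it has none), and pass these answers to $\mathcal B$.
>
> The audit *passes* if, after round $n$, every slot has fewer than $\lambda$ rewards different from its answer.
>
> **Output** $x^{\mathcal B}$ if the audit passes and $v^{\mathcal B}\ge v^U$. Otherwise output $x^U$.

Write $r(\mathcal B,f)$ for the regret of $\mathcal B$ when it receives exact values of $f$.

**Theorem 5** (Upper bounds for AUDIT). *Assume (1) and let $\delta=3ne^{-\lambda/6}$.*

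1. *AUDIT is $(2/s+2\delta)$-order-invariant.*
2. *Its deterministic regret is at most $r(\mathcal B,f)+\delta$.*
3. *Under Assumption 1, its non-stochastic regret is at most $\tilde O(n^{-1/(D+2)})+2m/n+\delta$.*
4. *Under Assumption 1, if $\mathcal B$ is BATCHOOL, its stochastic regret is at most $\tilde O(n^{-1/(D+2)})+r(\mathcal B,\bar f)+\delta$.*

Appendix C gives one tuning for Theorem 3 and one for Theorem 4. Each depends only on $n$ and $\gamma$. Both have vanishing non-stochastic regret and attain the stochastic rate of Theorem 2.

**Sketch of proof.** Let $g(x)$ be the most frequent value among $f_1(x),\dots,f_n(x)$. This function ignores the order. When the audit passes, AUDIT has almost certainly reproduced the run of $\mathcal B$ on $g$. The order therefore matters only through the event of passing.

The audit misses the disagreements that precede a query's block, which is Challenge I. We show that missing them raises the probability of passing no more than increasing $I$ by one would. Averaging over $I$ then gives a telescoping sum of size at most $1/s$.

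## 4 Related Work

**Order.** The model and the uniform rates are those of Gabillon et al. (2020), who build on the best-of-both-worlds problem of Abbasi-Yadkori et al. (2018). The lower bounds of the latter paper already hide information in the early rounds. These works constrain the error on every sequence, whereas we constrain how the output varies between sequences. Yoon et al. (2020) measure the disparity of performance across orders empirically. Lee and Toner (2026) characterise exactly order-invariant gradient learners. Feldman et al. (2010) study the space and communication needed to distribute symmetric streaming computations. In these last two settings the learner sees each data item, so the choice of queries does not arise.

**Stability.** Total variation between output laws is used as a stability notion by Kalavasis et al. (2023), who compare independent samples rather than permutations. Our random index $I$ is a version of the random thresholds of Impagliazzo et al. (2022). Releasing an answer only after testing its stability follows the propose-test-release idea of Dwork and Lei (2009). The additional difficulty here is that the test cannot see the tasks that precede the query being tested.

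**Limited adaptivity.** Batched bandits (Perchet et al., 2016) and batched Lipschitz bandits (Feng et al., 2022) impose a limit on adaptivity directly. Depth recursions like that of Lemma 9 are familiar from the latter work. Here the limit on adaptivity and the geometric batch sizes are consequences of a symmetry of the output.

## 5 Discussion and Future Work

Under noise, order-invariance removes every polynomial gain from adaptivity. Without noise, exact invariance does the same, but tolerance $1/\log n$ restores the unconstrained exponent for every $d>0$.

Three questions remain. First, the constants $1/100$ and $32$ in Theorem 4 do not match, and we have not tried to make the constants of AUDIT practical. Second, we treat fixed $b>0$ and $b=0$, but not noise that vanishes with $n$. Third, total variation distinguishes even very close recommendations, and a transport distance might give a different trade-off.

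## A Proofs for the uniform strategies

*Proof of Proposition 1.* Random search misses the cell containing $x^\star$ with probability at most $e^{-\log^2n}$. Otherwise Assumption 1 bounds its regret by $\tilde O(n^{-1/D})$.

For Uniform LCB, put $\iota=3\log n$. We show that $|\hat f_c-f(x_c)|\le B_c$ except with probability $3e^{-\iota}$. If $nq_c<8\iota$, then $B_c>1$ and there is nothing to prove. Otherwise Chernoff's bound shows that the number $N_c$ of draws of $c$ is at least $nq_c/2$, except with probability $e^{-\iota}$. Since $f$ is the average of the tasks,
$$N_c\big(\hat f_c-f(x_c)\big)=\sum_t\big(\mathbf 1\{c\text{ is drawn at }t\}-q_c\big)\big(f_t(x_c)-f(x_c)\big).$$
By Bernstein's inequality, this is at most $\sqrt{2nq_c\iota}+2\iota/3\le2\sqrt{nq_c\iota}$ in absolute value, except with probability $2e^{-\iota}$.

A union bound over at most $2n$ cells gives, for every $h\le\bar h$,
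$$f(x^U)\ge v^U\ge\sup f-\nu\rho^h-O\big(\log n\,\sqrt{K^h/n}\big).$$
Take $h=\lfloor\log_{K/\rho^2}n\rfloor$. Under deterministic feedback, $\hat f_c\le f(x_c)$ always, which proves the last claim. ∎

## B Proofs of the lower bounds

Fix a $\gamma$-order-invariant learner. We use the following facts conditionally on the random instances constructed below.

**Lemma 6.** *(a) If the tasks are drawn independently, the law of the run depends only on the laws of the individual values $f_t(x)$.*

*(b) Let tasks, a target set and a permutation be drawn jointly, independently of the learner's randomness. Applying the permutation changes the probability that $x(n)$ lies in the target by at most $\gamma$.*

*Proof.* For (a), $f_t$ is independent of the history and of $x_t$. Given these and $x_t=x$, the reward has the law of $f_t(x)$. For (b), condition on the tasks, the target and the permutation, and apply Definition 1. ∎

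For a subtree $T$ of the partition that contains the root, let $h_T(x)$ be the supremum of the depths of the nodes of $T$ containing $x$. Set
$$\varphi_T(x)=\tfrac12-\nu\rho^{h_T(x)},\qquad\text{with }\rho^\infty=0.$$

Suppose that $T$ contains all the cells around some point $x^\star$ and has at most $K^{\theta h}$ nodes at each depth $h$. Then $\varphi_T\in\mathcal F_d$. Indeed, Assumption 1 is immediate. With $k=\lfloor\log3/\log(1/\rho)\rfloor$, every cell counted by $\mathcal N_h(3\nu\rho^h)$ lies in a node of $T$ of depth $\max(h-k,0)$. There are at most $K^kK^{\theta h}\le3^D\rho^{-dh}$ such cells.

Below, $c_h$ denotes the depth-$h$ cell containing $x^\star$.

### B.1 The stochastic case

*Proof of Theorem 2.* The upper bound is Proposition 1, applied conditionally on the noise. For the lower bound it suffices to treat $d=0$.

**The instance.** Put $\kappa=(1-\gamma)/4$ and $\sigma=b/(2\log n)$. Let $h_0,\Delta,r$ be the least non-negative integers with
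$$\nu\rho^{h_0}\le\sigma\log2,\qquad64n(\rho^2/K)^\Delta\le\kappa^2,\qquad K^{-r}\le\kappa.$$
Then $\nu\rho^{h_0}=\Theta(1/\log n)$ and $\rho^\Delta=\Theta(n^{-1/(D+2)})$. Let $H=h_0+\Delta$.

Fix a cell of depth $h_0$, draw a uniform descendant of depth $H+r$, and let $x^\star$ be its representative. Let $\mu_k=\varphi_{\{c_0,\dots,c_k\}}$ and $\bar f=\mu_\infty\in\mathcal F_0$. Note that $\mu_{h_0}$ is not random and that $\mu_H$ depends only on $c_H$. *Success* means $x(n)\in c_{H+r}$.

The noise is Laplace with scale $\sigma$, conditioned on lying in $[-b,b]$. Extend the learner to real-valued tasks by clipping rewards to $[0,1]$, which preserves $\gamma$-invariance. Removing the conditioning changes the probability of success by at most $ne^{-b/\sigma}=1/n\le\kappa$. We therefore work with unconditioned Laplace noise.

**Two types of task.** Let $\phi^k_x$ be the Laplace density centred at $\mu_k(x)$. A shift by $v$ changes this density by a factor between $e^{-|v|/\sigma}$ and $e^{|v|/\sigma}$. We have $|\mu_H-\mu_{h_0}|\le\sigma\log2$ and $|\mu_\infty-\mu_H|\le\sigma\rho^\Delta\mathbf 1_{c_H}$. Hence
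$$\tfrac12\phi^{h_0}_x\le\phi^H_x\le2\phi^{h_0}_x,\qquad|\phi^\infty_x-\phi^H_x|\le4\rho^\Delta\mathbf 1_{c_H}(x)\,\phi^{h_0}_x.$$
For large $n$ we have $8\rho^\Delta\le1/2$, so
$$\psi^1_x=\phi^{h_0}_x+2(\phi^\infty_x-\phi^H_x),\qquad\psi^2_x=2\phi^H_x-\phi^{h_0}_x$$
are probability densities. Their average is $\phi^\infty_x$.

Give each task an independent uniform type $i\in\{1,2\}$. Let its value at $x$ have density $\psi^i_x$, by applying quantile functions to one fresh uniform variable. By Lemma 6(a), the probability of success is unchanged. Now move the tasks of type 1 to the front. By Lemma 6(b), this changes it by at most $\gamma$.

**A reference experiment.** In the sorted sequence, replace $\psi^1_x$ by $\phi^{h_0}_x$. The run then depends on $x^\star$ only through $c_H$, so success has probability at most $K^{-r}\le\kappa$. Moreover, the queries to tasks of type 1 are independent of $x^\star$, and each lies in $c_H$ with probability at most $K^{-\Delta}$. Also,
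$$\mathrm{KL}(\phi^{h_0}_x\,\|\,\psi^1_x)\le\int\frac{(\phi^{h_0}_x-\psi^1_x)^2}{\psi^1_x}\le128\rho^{2\Delta}\mathbf 1_{c_H}(x).$$
By the chain rule, the divergence of the reference experiment from the sorted one, jointly with the instance and the types, is at most $128n\rho^{2\Delta}K^{-\Delta}\le2\kappa^2$. Pinsker's inequality bounds their total variation distance by $\kappa$.

The original probability of success is therefore at most $\gamma+3\kappa=1-\kappa$. Averaged over $x^\star$, the regret is at least $\kappa\nu\rho^{H+r}=\Omega(n^{-1/(D+2)}/\log n)$. ∎

### B.2 The deterministic case

**The instance.** Fix depths $0=h_0\le h_1\le\dots\le h_L=H$. Grow a random tree $T$ from the root to depth $H$. If $\lfloor\theta h\rfloor>\lfloor\theta(h-1)\rfloor$, every node of depth $h-1$ keeps all its children. Otherwise each keeps one independent uniform child. Thus $T$ has $K^{\lfloor\theta h\rfloor}$ nodes at depth $h$.

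Choose a uniform depth-$H$ node of $T$, then a uniform descendant of it of depth $H+2$, and let $x^\star$ be the representative of that descendant. Put $f=\varphi_{T\cup\{c_h:h\ge0\}}\in\mathcal F_d$. *Success* means $x(n)\in c_{H+2}$. Failure incurs regret at least $\nu\rho^{H+1}$.

**Hiding levels.** Let $A_j=c_{h_j}$ and $A_{L+1}=\emptyset$. Obtain $T_j$ from $T$ by independently redrawing the subtree below $A_j$. For $\omega\in\{0,1\}^L$, let $f^\omega$ equal $\varphi_{T_j}$ on $A_j\setminus A_{j+1}$ whenever $\omega_j=1$, and $f$ elsewhere.

For $p\in[0,1]^L$, stream tasks $f^{\omega}$ whose patterns are i.i.d., independent of the instance, and satisfy $\mathbb P(\omega_j=1)=p_j$. Let $S(p)$ be the probability of success, averaged over the instance. Each value $f^\omega(x)$ depends on at most one bit. By Lemma 6(a), $S(p)$ therefore does not depend on how the bits of a pattern are coupled.

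If $p_L=1$, the tasks reveal nothing about the position of $c_{H+2}$ within $A_L$, so $S(p)\le K^{-2}\le1/4$. Since $p=0$ is deterministic feedback,
$$p_L=1\ \text{ and }\ |S(0)-S(p)|\le\tfrac12\quad\Longrightarrow\quad\sup_{\mathcal F_d}r_n\ge\tfrac14\nu\rho^{H+1}.\tag{2}$$

Put $\eta_j=K^{-\lfloor\theta h_{j-1}\rfloor-(h_j-h_{j-1})}$, and let $\mathbf e_j$ be the $j$-th unit vector.

**Lemma 7** (Three moves).

*(a) For $q\in[0,1]$ and a fixed pattern $\omega^\circ$, we have $|S(0)-S(q\omega^\circ)|\le nq(2\gamma+\eta_1)$.*

*(b) Let $j<L$. If $p_l\le1-q$ for $l<j$, $p_j\ge q$ and $p_{j+1}\le1-q$, then*
$$|S(p)-S(p+q\mathbf e_{j+1})|\le2\gamma+nq\,\eta_{j+1}.$$

*(c) Let $\theta=0$ and $h_j=j\Delta$. If $p'_j=\min(1,p_1+\dots+p_j)$ for all $j$, then*
$$|S(p)-S(p')|\le2\gamma+nK^{-\Delta}.$$

*Proof.* When comparing two runs, we give the learner the same internal randomness in both.

(a) Use the pattern $\omega^\circ$ with probability $q$ and the zero pattern otherwise. Condition on the patterns, and change the affected tasks one at a time. For each change, move that task to the front in both sequences, at cost $2\gamma$. The two runs then coincide unless $x_1\in A_1$. This has probability $K^{-h_1}=\eta_1$, because $x_1$ is independent of the instance. The expected number of changes is at most $nq$.

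(b) The hypotheses allow a coupling of the bits with a *special* event of probability $q$ on which
$$\omega_1=\dots=\omega_{j-1}=0,\qquad\omega_j=1,\qquad\omega_{j+1}=0.$$
Let $\omega'=\omega+\mathbf e_{j+1}$ on this event and $\omega'=\omega$ otherwise. Then $\omega'$ has marginals $p+q\mathbf e_{j+1}$. Move the special tasks to the front in both sequences, at cost $2\gamma$.

Outside $A_{j+1}$, every special task of either sequence equals $\varphi_{T_j}$. Consider an auxiliary run in which the special rounds are answered by $\varphi_{T_j}$ everywhere. The two real runs coincide unless the auxiliary run queries $A_{j+1}$ in a special round.

Given $T$ down to depth $h_j$, the subtrees of $T_j$ below that depth have the same law whichever node is $A_j$. So given $T_j$, the cell $A_j$ is uniform among $K^{\lfloor\theta h_j\rfloor}$ nodes. Given both $T_j$ and $A_j$, the cell $A_{j+1}$ is a uniform descendant of $A_j$, because the original subtree was discarded. Each auxiliary query therefore hits $A_{j+1}$ with probability at most $\eta_{j+1}$. The expected number of special rounds is $nq$.

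(c) Let $P_j=p_1+\dots+p_j$. For each task, draw $\xi$ uniformly from $[0,1)$ and set
$$\omega_j=\mathbf 1\{\xi\in[P_{j-1},P_j)\bmod1\},\qquad\omega'_j=\mathbf 1\{\xi<P_j\}.$$
These patterns have marginals $p$ and $p'$. Label the task by the least $j$ with $\xi<P_j$, or by $\infty$ if there is none.

A task of label $j$ has $\omega_l=\omega'_l=0$ for $l<j$, and $\omega_j=\omega'_j=1$. Its two versions thus agree outside $A_{j+1}$. Tasks of label $L$ or $\infty$ agree everywhere. Sort both sequences by increasing label, at cost $2\gamma$.

In an auxiliary run, replace each task of label $j<L$ by $\varphi_{T_j}$ on the whole of $A_j$. The real runs coincide unless the auxiliary run queries some task of label $j$ inside $A_{j+1}$.

As $\theta=0$, the tree $T$ is a path. The auxiliary tasks with labels at most $j$ are therefore determined by the variables $\xi$, the cell $A_j$ and the trees $T_1,\dots,T_j$. Given these, $A_{j+1}$ is uniform among $K^\Delta$ cells. A union bound over the rounds completes the proof. ∎

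*Proof of the lower bound in Theorem 3.* First suppose that $\gamma\le1/(32\log_2n)$. With $1/0=\infty$, set
$$s=\min\Big\{n,\Big\lfloor\frac1{16\gamma\log_2n}\Big\rfloor\Big\}\ge2,\qquad L=\lceil\log_sn\rceil\le2\log_2n,\qquad q_j=s^{j-L}.$$
Then $1<nq_1\le s$ and $q_L=1$. Choose
$$h_j=h_{j-1}-\lfloor\theta h_{j-1}\rfloor+\lceil\log_K(4Lnq_j)\rceil.$$
These depths are non-decreasing, because $h\mapsto h-\lfloor\theta h\rfloor$ and $j\mapsto q_j$ are non-decreasing. They satisfy $nq_j\eta_j\le1/(4L)$.

Use Lemma 7(a) to raise $p_1$ from $0$ to $q_1$. For $j=1,\dots,L-1$, apply Lemma 7(b) $s$ times with $q=q_j$ to raise $p_{j+1}$ from $0$ to $q_{j+1}$. Its hypotheses hold since $q_l\le1/2$ for $l<L$. Each level costs at most $2\gamma s+1/(4L)$, so the total is at most $2\gamma sL+1/4\le1/2$. Hence (2) applies.

Unrolling $h_j\le(1-\theta)h_{j-1}+\log_K(4LK^2nq_j)$ gives
$$H\log K\le\sum_{i=0}^{L-1}(1-\theta)^i\big[\log(ns^{-i})+\log(4LK^2)\big].$$
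If $L\ge2$, then $s\ge1/(32\gamma\log_2n)$. Every term therefore satisfies $\log(ns^{-i})\le\log_+(n\gamma^i)+i\log(32\log_2n)$. If $\theta>0$, the series $\sum_i(i+1)(1-\theta)^i$ converges. If $\gamma\le n^{-a}$, then $L$ is bounded. In both cases,
$$H\log K\le D\log\big(1/\Psi(n,\gamma)\big)+O(\log\log n).$$
Since $\rho^H=K^{-H/D}$, the claim follows from (2).

Now let $d>0$ and $\gamma>1/(32\log_2n)$. Using $\log_+\ge\log$ in the definition of $\Psi$ gives $\Psi(n,\gamma)=\tilde O(n^{-1/d})$, so the usual unconstrained bound suffices. Take the least $H$ with $K^{\lfloor\theta H\rfloor}\ge2n$. The run on $\varphi_T$ queries $c_H$ with probability at most $1/2$, and otherwise it coincides with the run on $f$. It succeeds with probability at most $1/4$. The regret is therefore at least $\nu\rho^{H+1}/4=\Omega(n^{-1/d})$. ∎

*Proof of the regret lower bounds in Theorem 4.* Let $s=\lfloor1/(16\gamma)\rfloor$, so that $1/(32\gamma)\le s\le n$. Let $\Delta=\lceil\log_K(8n^2)\rceil$ and $h_j=j\Delta$. Let $L$ be the least integer with $\binom{s+L-1}{s}\ge n$.

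Lemma 7(a) takes us from $p=0$ to $p=(1/n,\dots,1/n)$. After $i$ applications of Lemma 7(c), Pascal's identity gives
$$p_j=\min\Big\{1,\frac1n\binom{i+j-1}{i}\Big\}.$$
So $p_L=1$ after $s$ applications. The total cost is at most $(s+1)(2\gamma+nK^{-\Delta})\le1/2$. By (2), $\log(1/\mathcal R^{\rm det}_0)=O(L\log n)$.

To bound $L$, put $u=\gamma\log n$ and use $\binom{s+l}{s}\ge\max\{(l/s)^s,(s/l)^l\}$.

If $u\ge2^{-10}$, take $l=\lceil sn^{1/s}\rceil$. Since $s\le\log n/(16u)$ and $n^{1/s}\le e^{32u}$, we get $L=O(e^{32u}\log n)$. This is $O(\log n)$ when $u\le1$, and $O(n^{32\gamma}\log n)$ in general.

If $u<2^{-10}$, take $l=\lceil2\log n/\log(1/u)\rceil\le\log n$. Then $s/l\ge1/(32u)\ge u^{-1/2}$, so $(s/l)^l\ge n$. Since $\gamma\ge1/n$, we get $L\le l+1=O(\log n/\log(e/u))$. ∎

## C Proofs for AUDIT

### C.1 The reduction

**Lemma 8.** *Let $M,\beta\ge0$ and $\lambda\ge1$ be integers. Let $\Lambda>1$, $p\le1/4$ and $p\beta\le\lambda(\Lambda-1)/4$. Then*
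$$\mathbb P\big(\mathrm{Bin}(M+\beta,p/\Lambda)\ge\lambda\big)\le\mathbb P\big(\mathrm{Bin}(M,p)\ge\lambda\big)+e^{-\lambda/6}.$$

*Proof.* If $M\le\lambda+\beta/(\Lambda-1)$, the binomial on the left has mean at most $p\lambda+p\beta/(\Lambda-1)\le\lambda/2$. Chernoff's bound gives the claim.

Otherwise $M+\beta-r\le\Lambda(M-r)$ for $0\le r<\lambda$. Let the $E_r$ be independent standard exponentials, and put $Y_N=\sum_{r<\lambda}E_r/(N-r)$. For $N\ge\lambda$, this variable has the law of the $\lambda$-th smallest of $N$ independent standard exponentials (Rényi, 1953). Hence
$$\mathbb P(\mathrm{Bin}(N,q)\ge\lambda)=\mathbb P\big(Y_N\le-\log(1-q)\big).$$
We have $Y_M\le\Lambda Y_{M+\beta}$, and $-\Lambda\log(1-p/\Lambda)\le-\log(1-p)$ by convexity. So the inequality holds even without its last term. ∎

*Proof of Theorem 5.* Fix the tasks. Let $g(x)$ be the most frequent value among $f_1(x),\dots,f_n(x)$, taking the smallest in case of ties. Call the run of $\mathcal B$ on $g$ *canonical*, and let $x_z$ be its query in slot $z$. None of these objects depends on the order.

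**Two unlikely events.** Let $\mathcal E_1$ be the event that some slot receives fewer than $2\lambda$ marks during its own block. The expected number of such marks is at least $4\lambda$, so $\mathbb P(\mathcal E_1)\le ne^{-\lambda/2}$.

Let $\mathcal E_2$ be the event that the audit passes although some answer differs from the values of at least $2m$ tasks at its query. Condition on $I$ and on the first $m$ rounds, which fix all queries and answers. If such an answer exists, choose one, say in batch $j$. At least $m$ of the disagreeing tasks come after round $m$, and $mp_{j,I}\ge4\lambda$. Chernoff's bound gives $\mathbb P(\mathcal E_2)\le e^{-\lambda}$.

Any value other than $g(x)$ differs from at least $n/2\ge2m$ of the values $f_t(x)$. Outside $\mathcal E_2$, passing therefore implies that the run is canonical.

**An ideal learner.** Let $Z_z$ count the rounds $t$ marked $z$ with $f_t(x_z)\ne g(x_z)$. Let $Z'_z\le Z_z$ count only those from the start of the block of $z$ onwards.

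Outside $\mathcal E_1\cup\mathcal E_2$, the audit passes if and only if $\max_zZ'_z<\lambda$. Indeed, if it passes, the run is canonical and its disagreement counts are the $Z'_z$. Conversely, suppose that $\max_zZ'_z<\lambda$. By induction over the batches, each vote is over at least $2\lambda$ rewards at $x_z$, of which fewer than $\lambda$ differ from $g(x_z)$. So the run is canonical and the audit passes.

Define the *ideal output* as the canonical $x^{\mathcal B}$ if $\max_zZ_z<\lambda$ and $g(x^{\mathcal B})\ge v^U$, and as $x^U$ otherwise. Given $I$, the marks are i.i.d., and the ideal output is a symmetric function of the pairs (task, mark). Its law is thus exactly order-invariant.

When the index equals $i$, write $a_i=\mathbb P(\max_zZ_z<\lambda)$ and $a'_i=\mathbb P(\max_zZ'_z<\lambda)$. This also defines $a_s$. The real and ideal outputs differ with probability at most
$$ne^{-\lambda/2}+e^{-\lambda}+\frac1s\sum_{i=0}^{s-1}(a'_i-a_i).\tag{3}$$

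**Telescoping.** We claim that
$$a'_i\le a_{i+1}+ne^{-\lambda/6}.\tag{4}$$
Draw the marks with index $i$, and independently *retain* each round with probability $1/\Lambda$. Let $Z''_z$ count the retained rounds among those counted by $Z_z$. Since $p_{j,i+1}=p_{j,i}/\Lambda$, we have $\mathbb P(\max_zZ''_z<\lambda)=a_{i+1}$.

Starting from the event $\bigcap_z\{Z'_z<\lambda\}$, replace the conditions $Z'_z<\lambda$ by $Z''_z<\lambda$ one slot at a time. For a slot $z$ of batch $j$, condition on the sets of rounds marked with each other slot, and on which of those rounds are retained. This fixes all the other conditions. Each remaining round is marked $z$ independently, with a common probability $p\le\frac87p_{j,i}\le\frac17$.

Conditionally, $Z'_z\sim\mathrm{Bin}(M,p)$ and $Z''_z\sim\mathrm{Bin}(M+\beta,p/\Lambda)$ for some integers $M$ and $\beta$, where
$$\beta\le\sum_{l<j}\lceil\ell_{l,i}\rceil\le\frac{2\ell_{j,i}}{R-1}.$$
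Hence $p\beta\le16\lambda/(R-1)=\lambda(\Lambda-1)/4$. By Lemma 8, each replacement lowers the probability by at most $e^{-\lambda/6}$. This proves (4).

By (4), the quantity (3) is at most $1/s+\delta$. This holds for every order, and the ideal law is common to all orders. The triangle inequality proves part 1.

**Regret.** Under deterministic feedback and outside $\mathcal E_1$, all answers are exact and the audit passes. The output is either $x^{\mathcal B}$, or $x^U$ with $f(x^U)\ge v^U>f(x^{\mathcal B})$. This proves part 2.

Outside $\mathcal E_2$, whenever $x^{\mathcal B}$ is selected we have $f(x^{\mathcal B})\ge v^{\mathcal B}-2m/n\ge v^U-2m/n$. Together with Proposition 1, this proves part 3.

Under stochastic feedback, $g-\bar f$ is constant. BATCHOOL only compares values, so its canonical output is its output on $\bar f$. Outside $\mathcal E_2$, AUDIT returns this point or $x^U$. This proves part 4. ∎

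### C.2 Tuning

**Lemma 9.** *For $f\in\mathcal F_d$, BATCHOOL satisfies $r(\mathcal B,f)\le\nu\rho^H$, where*
$$H=\sum_{i=0}^{L-1}(1-\theta)^i\log_K\frac{w_{L-i}}{CK}.$$

*Proof.* Put $h_0=0$ and $h_j=h_{j-1}+\Delta_j$, where $\Delta_j=\max\{0,\lfloor\log_K(w_j/C)-\theta h_{j-1}\rfloor\}$. We show by induction that the depth-$h_j$ cell containing $x^\star$ is evaluated by the end of batch $j$.

There is nothing to prove if $\Delta_j=0$. Otherwise write $h=h_{j-1}$. Every depth-$h$ cell ranked at least as high as the one containing $x^\star$ has value at least $f(x^\star)-\nu\rho^h$. There are at most $CK^{\theta h}\le w_j/K^{\Delta_j}$ such cells. So the cell containing $x^\star$ is expanded to depth $h_j$.

The regret is thus at most $\nu\rho^{h_L}$. Unrolling $h_j\ge(1-\theta)h_{j-1}+\log_K(w_j/(CK))$ gives $h_L\ge H$. ∎

For $\gamma<1/n$ we have $\Psi(n,\gamma)=n^{-1/D}$, and random search suffices. For $\gamma\ge1/n$, run AUDIT on BATCHOOL with
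$$s=\lceil4/\gamma\rceil,\qquad\lambda=\lceil L\log_2^2n\rceil,\qquad w_j=\frac{mR^{j-L}}{64\lambda^2L^2\Lambda^s},\qquad k_j=\lfloor\lambda w_j\rfloor.$$
Whenever $w_1\ge1$, these batch sizes accommodate BATCHOOL and satisfy (1). The term $\delta$ is at most $e^{-\Omega(L\log^2n)}$, which is negligible in all the bounds below. By Theorem 5, the learner is $\gamma$-order-invariant. It remains to choose $m$, $R$ and $L$.

*Proof of the upper bound in Theorem 3.* Take $m=\lfloor n/\log n\rfloor$ and $R=1+s\le6/\gamma$. Then $\Lambda^s\le e^{64}$. Let $L$ be the largest integer not exceeding $\log_2n$ for which $w_1\ge1$. The choice $L=1$ qualifies.

For a suitable $P=O(\log^9n)$, we have $w_{L-i}\ge\max\{1,nR^{-i}/P\}$ for $i<L$. We also have $nR^{-L}\le P$, either by maximality of $L$ or because $L>\log_2n-1$. Therefore the quantity
$$\log_+(n\gamma^i)-\log(6^iP)$$
is at most $\log w_{L-i}$ for $i<L$, and at most $0$ for $i\ge L$.

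For $\theta>0$, the depth $H$ of Lemma 9 thus satisfies
$$H\log K\ge D\log\frac1{\Psi(n,\gamma)}-\sum_{i\ge0}(1-\theta)^i\log(6^iPCK),$$
and the last sum is $O(\log\log n)$.

For $\theta=0$ and $\gamma\le n^{-a}$, we have $L-1\le1/a$ because $R^{L-1}\le n$. Also $\log_+(n\gamma^i)=0$ for $i>1/a$. The same inequality then holds with the last sum restricted to $i\le1/a$. In both cases $\rho^H=\tilde O(\Psi(n,\gamma))$, and part 2 of Theorem 5 concludes. ∎

*Proof of the regret upper bounds in Theorem 4.* Take $m=\lfloor\sqrt n\rfloor$ and $R=1+s/L$, and put
$$Q=R^L\Lambda^s=(1+s/L)^L(1+64L/s)^s.$$
If $Q\le n^{1/8}$ and $L\le n^{1/50}$, then every $w_j$ is at least $n^{1/4}$. Lemma 9 and Theorem 5 then give $\log(1/r_n)=\Omega(L\log n)$. Put $u=\gamma\log n$, so that $4\log n/u\le s\le5\log n/u$.

*Case $u\le1$.* Take $L=\lfloor c_0\log n/\log(e/u)\rfloor$ with $c_0=10^{-3}$. If $L=0$, the required value of $\log(1/r_n)$ is of order $\log n$, and random search attains it. Otherwise $1+s/L\le(11/c_0)(e/u)^2$, so
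$$\log Q\le L\big(64+\log(1+s/L)\big)\le c_0\big(66+\log(11/c_0)\big)\log n\le\tfrac18\log n.$$

*Case $u\ge u_0$, for a large absolute constant $u_0$.* Take $L=\lceil n^{\gamma/100}\log n\rceil$. Then $L/s\le ue^{u/100}/2$, so
$$\log Q\le s\big(1+\log(1+64L/s)\big)\le\frac{5\log n}{u}\Big(1+\log(33u)+\frac u{100}\Big)\le\tfrac18\log n.$$

*Case $1<u<u_0$.* Use the learner for $u=1$. It has $\log(1/r_n)=\Omega(\log^2n)$, and $n^{\gamma/100}\le e^{u_0/100}$ is bounded. ∎
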